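\documentclass[a4paper,12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{hyperref}

\newcommand*{\wt}{\widetilde}
\newcommand*{\ol}{\overline}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\N}{\mathbb{N}}
\newcommand*{\cA}{\mathcal{A}}
\newcommand*{\cE}{\mathcal{E}}
\newcommand*{\cF}{\mathcal{F}}
\newcommand*{\cU}{\mathcal{U}}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\dd}{\mathrm{d}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{propo}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{remark}[theo]{Remark}

\title{Optimal trade execution with negative resilience: an elementary proof by exponential averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ackermann, Kruse and Urusov solved a trade execution problem with stochastic market depth and stochastic, possibly negative, resilience. In their model the coefficients are bounded, satisfy a uniform convexity condition, and are independent of the Brownian motion that drives the price impact. We give a short, self-contained proof of their theorems under the same assumptions. The characteristic BSDE is rewritten as an averaging equation and solved by an increasing sequence of conditional expectations, with no truncation and no existence or comparison theorem for BSDEs. When the resulting feedback coefficient agrees almost everywhere with a c\`adl\`ag semimartingale, the product rule identifies the unique optimal strategy.

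\smallskip
\emph{Keywords:}
optimal trade execution;
stochastic order book;
negative resilience;
Riccati BSDE;
monotone iteration;
semimartingale strategy.

\smallskip
\emph{2020 MSC:}
Primary: 91G10; 60H10.
Secondary: 93E20.
\end{abstract}

\section*{Introduction}

A trader who unwinds a large position moves the price against herself. In order book models of the type introduced by Obizhaeva and Wang \cite{OW}, the market depth determines the size of this move, and the resilience determines how it evolves afterwards. Positive resilience makes it fade, and negative resilience makes it grow.

Ackermann, Kruse and Urusov \cite{AKUneg} study such a model with random depth and random resilience of either sign. The coefficients are bounded, satisfy the convexity condition \eqref{eq:convex} below, and are adapted to a general filtration that is independent of the Brownian motion driving the depth. Their main result, \cite[Theorems 2.1 and 2.2]{AKUneg}, has two parts. First, a backward stochastic differential equation (BSDE) of Riccati type has a unique solution with first component $Y$ in $[0,1/2]$. Second, under the semimartingale condition \eqref{eq:semi}, there is a unique optimal strategy, which is explicit in terms of $Y$.

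The proof in \cite{AKUneg} draws on several other papers. The driver is truncated, and the truncated equation is solved by an existence theorem for monotone BSDEs in general filtrations (Klimsiak and Rzymowski \cite[Proposition 5.1]{KR}). Two applications of a comparison theorem (Kruse and Popier \cite[Proposition 4]{KP}) then remove the truncation. The optimal strategy is taken from \cite[Lemma 3.3 and Theorem 3.4]{AKUsemi}. Uniqueness for the BSDE is taken from \cite[Proposition 3.8]{AKUsemi}, which in turn uses the identification of the value function.

\medskip
We prove the same result without any of these inputs. The driver $f$ satisfies $f(t,0)=0$ and $f(t,1/2)\le0$, and it has bounded slope on $[0,1/2]$. So for a large constant $\lambda$, the function $g(t,y)=y+f(t,y)/\lambda$ is a nondecreasing map of $[0,1/2]$ into itself. In terms of $g$, the BSDE says that $Y_t$ is a conditional \emph{weighted average} of the terminal value $1/2$ and of the future values $g(s,Y_s)$. Averaging preserves both the interval and the order. Hence the iteration started at $0$ increases to a solution, and the bounds on $Y$ hold by construction.

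For the control problem we measure the price deviation in shares and subtract it from the position. The difference solves a linear equation with a single term. This equation holds if and only if the deviation has the prescribed dynamics, so it serves to construct the optimal strategy as well as to prove its optimality and uniqueness. Beyond basic properties of martingales and stochastic integrals, the whole proof uses only the product rule and the inequalities of Doob and Davis.

\medskip
The techniques have precedents. Adding a linear term to make a nonlinearity increasing, and then iterating between a subsolution and a supersolution, is classical for partial differential equations; see Sattinger \cite{Sat} and Amann \cite{Am}. Backward equations written with conditional expectations appear in Duffie and Epstein \cite{DE}. Monotone iterations for scalar stochastic Riccati equations are used by Lim \cite{Lim} and by Huang et al.\ \cite{HSWZ}. The latter work in a Brownian filtration, solve a quadratic BSDE at every step, and order the iterates by a comparison principle. Here a step is one conditional expectation. The sign of $f(t,1/2)$ and the use of independence to obtain orthogonality are as in \cite{AKUneg}.

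On the control side, the cost formula of Lemma~\ref{lem:cost} is a case of \cite[Theorem 3.1]{AKUsemi}, and the idea of writing the costs as a quadratic functional of the deviation is found in Fruth et al.\ \cite{FSU}. Up to scaling, our variables are the control and the hidden deviation of \cite{AKUlq}. That paper reduces an execution problem to a linear-quadratic one, which it solves in a Brownian filtration by the results of Kohlmann and Tang \cite{KT}. Nutz and Voss \cite{NV} avoid BSDEs by a Hilbert space argument, for deterministic depth and resilience. Our contribution is the short proof; the statements are those of \cite{AKUneg,AKUsemi}. We do not treat the wider setting of \cite{AKUsemi}, in which the coefficients may depend on the driving martingale.

Section~\ref{sec:problem} sets up the model. Section~\ref{sec:solution} contains the proof of the main result. In Section~\ref{sec:sign} we deduce the criteria of \cite{AKUneg} for overjumping zero and premature closure.

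\section{Problem formulation}\label{sec:problem}

The model is that of \cite[Section 1]{AKUneg}. Let $T>0$, and let $(\Omega,\cF_T,(\cF_t)_{t\in[0,T]},P)$ satisfy the usual conditions and carry a Brownian motion $W$ with natural filtration $(\cF^W_t)$. Let $(\cF^\perp_t)$ be a complete right-continuous filtration with $\cF^\perp_T$ independent of $\cF^W_T$, and suppose that
\[
\cF_t=\bigcap_{\eps>0}\big(\cF^W_{t+\eps}\vee\cF^\perp_{t+\eps}\big)\quad(t<T),
\qquad \cF_T=\cF^W_T\vee\cF^\perp_T .
\]
We write $E_t=E[\,\cdot\,|\cF_t]$. For processes, ``a.e.'' refers to the product of $P$ and Lebesgue measure on $[0,T]$.

The coefficients $\rho$ (the resilience), $\mu$ and $\sigma$ are $(\cF^\perp_t)$-progressively measurable. We assume that, for some constants $\ol\eps,\ol c\in(0,\infty)$,
\begin{align}
2\kappa:=2\rho+\mu-\sigma^2&\ge\ol\eps\quad\text{a.e.},\label{eq:convex}\\
\max\{|\rho|,|\mu|\}&\le\ol c\quad\text{a.e.}\label{eq:bdd}
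\end{align}
Setting $(\rho,\mu,\sigma)=(\ol c,\ol c,0)$ on the exceptional set, we may and do assume that these inequalities hold everywhere. Then $\sigma^2\le3\ol c$ and $\ol\eps\le2\kappa\le3\ol c$.

The price impact process is the positive continuous solution of
\[
\dd\gamma_t=\gamma_t(\mu_t\,\dd t+\sigma_t\,\dd W_t),
\]
where $\gamma_0>0$ is $\cF_0$-measurable. Fix an initial position $x\in\R$ and an initial deviation $d\in\R$. An \emph{execution strategy} is a c\`adl\`ag semimartingale $X$ with $X_{0-}=x$ and $X_T=0$. Its \emph{deviation} $D$ is the unique solution of the linear equation
\begin{equation}\label{eq:dev}
\dd D_t=-\rho_tD_t\,\dd t+\gamma_t\,\dd X_t+\dd[\gamma,X]_t,\quad t\in[0,T],\qquad D_{0-}=d,
\end{equation}
and its accumulated costs are
\[
C_t=\int_{[0,t]}D_{s-}\,\dd X_s+\frac12\int_{[0,t]}\gamma_s\,\dd[X]_s .
\]
A trade at time $0$ counts in both formulas. That is,
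\begin{equation}\label{eq:time0}
D_0=d+\gamma_0(X_0-x),\qquad
C_0=(X_0-x)\,d+\frac{\gamma_0}{2}(X_0-x)^2=\frac{D_0^2-d^2}{2\gamma_0}.
\end{equation}
We shall work with
\begin{equation}\label{eq:AH}
A=D/\gamma,\qquad H=X-A,\qquad h=x-d/\gamma_0 .
\end{equation}
In this notation, the class $\cA_0(x,d)$ of admissible strategies in \cite{AKUneg} consists of the execution strategies for which
\begin{equation}\label{eq:adm}
E_0\Big[\sup_{t\in[0,T]}\gamma_t^2H_t^4\Big],\quad
E_0\Big[\Big(\int_0^T\sigma_t^2\gamma_t^2H_t^4\,\dd t\Big)^{1/2}\Big],\quad
E_0\Big[\Big(\int_0^T\sigma_t^2\gamma_t^2A_t^4\,\dd t\Big)^{1/2}\Big]
\end{equation}
are all a.s.\ finite. The expected costs are $J(x,d,X)=E_0[C_T]$; Lemma~\ref{lem:cost} shows that they are well defined in $(-\infty,\infty]$. A strategy $X^*\in\cA_0(x,d)$ is \emph{optimal} if $J(x,d,X^*)\le J(x,d,X)$ a.s.\ for every $X\in\cA_0(x,d)$.

\section{Solution of the trade execution problem}\label{sec:solution}

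Theorems~\ref{thm:bsde} and~\ref{thm:opt} below together contain \cite[Theorems 2.1 and 2.2]{AKUneg}.

\subsection{Characteristic BSDE}

For $y\in[0,1/2]$ put
\[
b(t,y)=\frac{(\rho_t+\mu_t)y}{\sigma_t^2y+\kappa_t},\qquad
f(t,y)=\mu_ty-\frac{(\rho_t+\mu_t)^2y^2}{\sigma_t^2y+\kappa_t}.
\]
The characteristic BSDE is
\begin{equation}\label{eq:bsde}
\dd Y_t=-f(t,Y_t)\,\dd t+\dd M^\perp_t,\qquad Y_T=\frac12 .
\end{equation}
A \emph{solution} is a pair $(Y,M^\perp)$ satisfying \eqref{eq:bsde} a.s., in which $Y$ is c\`adl\`ag, $(\cF_t)$-adapted and $[0,1/2]$-valued, and $M^\perp$ is a c\`adl\`ag $(\cF_t)$-martingale with $M^\perp_0=0$, $E[[M^\perp]_T]<\infty$ and $[M^\perp,W]=0$.

By \eqref{eq:convex} and \eqref{eq:bdd} we have $|b|\le2\ol c/\ol\eps$, so $\partial_yf=\mu-2(\rho+\mu)b+\sigma^2b^2$ is bounded. Fix a constant $\lambda>0$ that bounds it. All we need to know about $f$ in this subsection is
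\begin{equation}\label{eq:f}
|\partial_yf|\le\lambda,\qquad f(t,0)=0,\qquad
f(t,\tfrac12)=-\frac{\rho_t^2}{2(2\rho_t+\mu_t)}\le0 .
\end{equation}

\begin{theo}\label{thm:bsde}
Assume \eqref{eq:convex} and \eqref{eq:bdd}. Then \eqref{eq:bsde} has a solution, and it is unique up to indistinguishability. Almost surely,
\begin{equation}\label{eq:bounds}
\tfrac12e^{-\lambda(T-t)}\le Y_t\le\tfrac12,\qquad t\in[0,T].
\end{equation}
\end{theo}

\begin{proof}
\textbf{1. Construction.}
By \eqref{eq:f}, $g(t,y)=y+f(t,y)/\lambda$ is continuous and nondecreasing in $y$ and maps $[0,1/2]$ into itself. Let $\cU$ be the set of $[0,1/2]$-valued $(\cF^\perp_t)$-progressively measurable processes. For $U\in\cU$ define
\begin{equation}\label{eq:Phi}
\Phi(U)_t=E\Big[\tfrac12e^{-\lambda(T-t)}+\int_t^T\lambda e^{-\lambda(s-t)}g(s,U_s)\,\dd s\,\Big|\,\cF^\perp_t\Big].
\end{equation}
We take the c\`adl\`ag version given by
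\begin{equation}\label{eq:version}
e^{-\lambda t}\Phi(U)_t=L^U_t-\int_0^t\lambda e^{-\lambda s}g(s,U_s)\,\dd s,
\end{equation}
where $L^U$ is the c\`adl\`ag $(\cF^\perp_t)$-martingale closed by $\frac12e^{-\lambda T}+\int_0^T\lambda e^{-\lambda s}g(s,U_s)\,\dd s$.

The weights in \eqref{eq:Phi} add up to one:
\[
e^{-\lambda(T-t)}+\int_t^T\lambda e^{-\lambda(s-t)}\,\dd s=1 .
\]
Hence $\Phi(U)$ obeys the bounds \eqref{eq:bounds}, and after a change on a $P$-null set it belongs to $\cU$. Also, $\Phi$ preserves order because $g$ does. So the iterates $U^0=0$, $U^{n+1}=\Phi(U^n)$ increase, outside a $P$-null set, to $U:=\sup_nU^n\in\cU$.

Put $Y=\Phi(U)$. Dominated convergence in \eqref{eq:Phi} gives $Y_t=\lim_nU^{n+1}_t=U_t$ a.s.\ for each $t$. By Fubini's theorem $Y=U$ a.e., so we may replace $U$ by $Y$ in the integral in \eqref{eq:version}. The product rule gives
\[
\dd Y_t=\lambda\big(Y_t-g(t,Y_t)\big)\,\dd t+e^{\lambda t}\,\dd L^U_t
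=-f(t,Y_t)\,\dd t+\dd M^\perp_t,
\qquad Y_T=\tfrac12,
\]
with $M^\perp_t=\int_{(0,t]}e^{\lambda s}\,\dd L^U_s$. Since $Y$ and $f$ are bounded, $M^\perp$ is a bounded $(\cF^\perp_t)$-martingale. In particular, $E[[M^\perp]_T]<\infty$.

\smallskip
\textbf{2. Orthogonality.}
Let $V$ be either $W$ or the constant $1$. For $s\le t$, $B\in\cF^W_s$ and $B'\in\cF^\perp_s$, independence gives
\[
E[V_tM^\perp_t\mathbf 1_{B\cap B'}]=E[V_t\mathbf 1_B]\,E[M^\perp_t\mathbf 1_{B'}]=E[V_sM^\perp_s\mathbf 1_{B\cap B'}].
\]
Thus $M^\perp$ and $WM^\perp$ are martingales for $(\cF^W_t\vee\cF^\perp_t)$ and, being right-continuous, also for $(\cF_t)$. By the product rule, $[M^\perp,W]$ is then a local martingale. It is continuous, has finite variation and starts at $0$, so it vanishes.

\smallskip
\textbf{3. Uniqueness.}
Every solution satisfies $Y_t=E_t[\frac12+\int_t^Tf(s,Y_s)\,\dd s]$. For two solutions, \eqref{eq:f} therefore gives
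\[
E|Y_t-Y'_t|\le\lambda\int_t^TE|Y_s-Y'_s|\,\dd s .
\]
By Gronwall's lemma and right-continuity, $Y$ and $Y'$ are indistinguishable. Finally, \eqref{eq:bsde} determines $M^\perp$ from $Y$.
\end{proof}

\subsection{Representation of the optimal strategy}

Let $(Y,M^\perp)$ be the solution of \eqref{eq:bsde}, and define the bounded process $\wt\beta_t=b(t,Y_t)$. As in \cite{AKUneg}, we consider the condition
\begin{equation}\label{eq:semi}
\wt\beta=\beta\ \text{ a.e.\ for some c\`adl\`ag semimartingale }\beta .
\end{equation}
Set
\[
R_t=\int_0^t(\rho_s+\mu_s-\sigma_s^2)\,\dd s+\int_0^t\sigma_s\,\dd W_s .
\]
Under \eqref{eq:semi} set also $Q_t=-\int_0^t\beta_s\,\dd R_s$, with stochastic exponential $\cE(Q)=\exp(Q-\frac12[Q])$.

\begin{theo}\label{thm:opt}
Assume \eqref{eq:convex}, \eqref{eq:bdd} and \eqref{eq:semi}, and let $x,d\in\R$ and $h=x-d/\gamma_0$. There is an optimal strategy $X^*$, unique up to indistinguishability. This strategy and its deviation $D^*$ are given by $X^*_{0-}=x$, $D^*_{0-}=d$ and
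\begin{equation}\label{eq:opt}
\begin{aligned}
X^*_t&=h(1-\beta_t)\cE(Q)_t, &\quad D^*_t&=-h\gamma_t\beta_t\cE(Q)_t,\quad t\in[0,T),\\
X^*_T&=0, & D^*_T&=-h\gamma_T\cE(Q)_T .
\end{aligned}
\end{equation}
The minimal expected costs are $\gamma_0Y_0h^2-d^2/(2\gamma_0)$.
\end{theo}

We prepare the proof with two lemmas, which assume \eqref{eq:convex} and \eqref{eq:bdd} but not \eqref{eq:semi}. Differentials below are taken on $(0,T]$, and time $0$ is handled by \eqref{eq:time0}. We omit left limits in integrals against continuous integrators.

\begin{lemma}\label{lem:state}
Let $X$ be an execution strategy and $D$ a c\`adl\`ag semimartingale with $D_{0-}=d$. Define $A$, $H$, $h$ by \eqref{eq:AH}. Then $D$ is the deviation of $X$ if and only if
\begin{equation}\label{eq:state}
H_0=h,\qquad \dd H=A\,\dd R .
\end{equation}
In that case
\begin{equation}\label{eq:gH2}
\dd(\gamma H^2)=\gamma\big(\mu H^2+2(\rho+\mu)AH+\sigma^2A^2\big)\,\dd t+\sigma\gamma\,(H^2+2AH)\,\dd W .
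\end{equation}
\end{lemma}

\begin{proof}
The first equality in \eqref{eq:time0} is equivalent to $H_0=h$. The product rule for $D=\gamma(X-H)$ reads
\[
\dd D-\gamma\,\dd X-\dd[\gamma,X]=A\,\dd\gamma-\gamma\,\dd H-\dd[\gamma,H].
\]
Since $\dd\gamma+\rho\gamma\,\dd t=\gamma(\dd R+\sigma^2\dd t)$, equation \eqref{eq:dev} on $(0,T]$ is equivalent to
\[
\gamma\,\dd H+\dd[\gamma,H]=\gamma A\,\dd R+\gamma\sigma^2A\,\dd t .
\]
This equation and $\dd H=A\,\dd R$ each imply that $H-\int\sigma A\,\dd W$ is continuous and of finite variation, and hence that $\dd[\gamma,H]=\gamma\sigma^2A\,\dd t$. Given this, the two equations coincide.

For \eqref{eq:gH2}, insert \eqref{eq:state} into
$\dd(\gamma H^2)=H^2\dd\gamma+2H(\gamma\,\dd H+\dd[\gamma,H])+\gamma\,\dd[H]$.
\end{proof}

\begin{lemma}\label{lem:cost}
For every $X\in\cA_0(x,d)$,
\begin{equation}\label{eq:cost}
J(x,d,X)=\gamma_0Y_0h^2-\frac{d^2}{2\gamma_0}
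+E_0\Big[\int_0^T\gamma_t(\sigma_t^2Y_t+\kappa_t)(A_t+\wt\beta_tH_t)^2\,\dd t\Big].
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:state}, $\dd A=\dd X-A\,\dd R$. With \eqref{eq:dev} and $\dd[\gamma,X]=\gamma\,\dd[R,X]$, this gives the three terms of the product rule for $DA=\gamma A^2$:
\begin{align*}
D_-\,\dd A&=D_-\,\dd X-\gamma A^2\,\dd R,\\
A_-\,\dd D&=D_-\,\dd X-\rho\gamma A^2\,\dd t+A\,\dd[\gamma,X],\\
\dd[D,A]&=\gamma\,\dd[X]-A\,\dd[\gamma,X].
\end{align*}
Their sum is $2\,\dd C-\gamma A^2(2\kappa\,\dd t+\sigma\,\dd W)$. Integrating and using \eqref{eq:time0}, we obtain
\begin{equation}\label{eq:CT}
C_T=\frac12\gamma_TA_T^2-\frac{d^2}{2\gamma_0}+\int_0^T\gamma A^2\Big(\kappa\,\dd t+\frac\sigma2\,\dd W\Big).
\end{equation}
As $X_T=0$ and $Y_T=1/2$, the first term on the right equals $Y_T\gamma_TH_T^2$. Since $[M^\perp,W]=0$,
\[
\dd(Y\gamma H^2)=Y\,\dd(\gamma H^2)+\gamma H^2\big(-f(t,Y)\,\dd t+\dd M^\perp\big).
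\]
We substitute this and \eqref{eq:gH2} into \eqref{eq:CT}. By the definitions of $f$ and $\wt\beta$, the coefficient of $\gamma\,\dd t$ is
\[
(\sigma^2Y+\kappa)A^2+2(\rho+\mu)YAH+\big(\mu Y-f(t,Y)\big)H^2=(\sigma^2Y+\kappa)(A+\wt\beta H)^2 .
\]
Therefore
\[
C_T=\gamma_0Y_0h^2-\frac{d^2}{2\gamma_0}+\int_0^T\gamma(\sigma^2Y+\kappa)(A+\wt\beta H)^2\,\dd t+N_T,
\]
where $N$ is the local martingale with $N_0=0$ and
\[
\dd N=\sigma\gamma\big(\tfrac12A^2+Y(H^2+2AH)\big)\,\dd W+\gamma H^2\,\dd M^\perp .
\]

It remains to show that $E_0[N_T]=0$. From $0\le Y\le1/2$ we get $|\frac12A^2+Y(H^2+2AH)|\le A^2+H^2$, so
\[
[N]_T^{1/2}\le\Big(\int_0^T\sigma^2\gamma^2A^4\,\dd t\Big)^{1/2}+\Big(\int_0^T\sigma^2\gamma^2H^4\,\dd t\Big)^{1/2}+[M^\perp]_T^{1/2}\sup_{t\in[0,T]}\gamma_tH_t^2 .
\]
By \eqref{eq:adm} and the Cauchy--Schwarz inequality, $\xi=E_0[[N]_T^{1/2}]$ is a.s.\ finite. Davis' inequality states that $E[\sup_t|K_t|]\le c\,E[[K]_T^{1/2}]$ for every local martingale $K$ with $K_0=0$, with a universal constant $c$. It shows that $\mathbf 1_{\{\xi\le n\}}N$ is a martingale for each $n\in\N$. Hence $E_0[N_T]=0$.
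\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Redefine $\beta_T=1$; this affects neither \eqref{eq:semi} nor $Q$. With $H^*=h\cE(Q)$ and $A^*=-\beta H^*$, formulas \eqref{eq:opt} become $X^*=A^*+H^*$ and $D^*=\gamma A^*$ on all of $[0,T]$. Thus $X^*$ is an execution strategy. Since $H^*_0=h$ and $\dd H^*=H^*\dd Q=A^*\dd R$, Lemma~\ref{lem:state} shows that $D^*$ is its deviation.

By \eqref{eq:gH2},
\[
\gamma_t(H^*_t)^2=\gamma_0h^2\exp\Big(\int_0^tu_s\,\dd s\Big)\,\cE\Big(\int_0^\cdot v_s\,\dd W_s\Big)_t,
\]
where $u=\mu-2(\rho+\mu)\beta+\sigma^2\beta^2$ and $v=\sigma(1-2\beta)$ are a.e.\ bounded. The last factor is therefore a square-integrable martingale, and Doob's $L^2$ inequality shows that the first quantity in \eqref{eq:adm} is finite. So are the other two, because $\sigma$ and $\beta$ are a.e.\ bounded. Hence $X^*\in\cA_0(x,d)$.

The integral in \eqref{eq:cost} is nonnegative and vanishes for $X^*$. So $X^*$ is optimal and has the stated costs. If $X$ is any optimal strategy, the integral vanishes for $X$ too, which means $A=-\beta H$ a.e. Then \eqref{eq:state} becomes $\dd H=H\,\dd Q$, $H_0=h$, whence $H=H^*$. It follows that $X=A+H=X^*$ a.e. Both processes are right-continuous and vanish at $T$, so they are indistinguishable.
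\end{proof}

\section{Overjumping zero and premature closure}\label{sec:sign}

By \eqref{eq:opt}, the sign of $X^*$ on $[0,T)$ is that of $h(1-\beta)$. The next definition is \cite[Definition 3.1]{AKUneg}. The events in it are measurable by the measurable projection theorem.

\begin{defi}
Assume \eqref{eq:convex}, \eqref{eq:bdd} and \eqref{eq:semi}, and put $\beta_{0-}=0$. \emph{Overjumping zero} is called optimal if, with positive probability, $(1-\beta_{t-})(1-\beta_t)<0$ for some $t\in[0,T)$. \emph{Premature closure} is called optimal if the same holds with ``$=0$'' in place of ``$<0$''.
\end{defi}

We now recover \cite[Propositions 3.3 and 3.4]{AKUneg}. The reasoning is close to the original. The fact that $Y$ has no jump at $T$, which is quoted there from \cite[Lemma 8.1]{AKUsemi}, is here immediate from \eqref{eq:bounds}.

\begin{propo}
Assume \eqref{eq:convex} and \eqref{eq:bdd}, and in (ii)--(iv) also \eqref{eq:semi}. Let $\delta$ be an $\cF_T$-measurable random variable.

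\smallskip
(i) We have $\wt\beta\le\big(1-\frac{\rho}{2\rho+\mu}\big)^+$ a.e. In particular, $\wt\beta\le1$ a.e.\ on $\{\rho\ge0\}$.

\smallskip
(ii) If $\rho\ge0$ a.e., then overjumping zero is not optimal.

\smallskip
(iii) If $\delta>0$ a.s.\ and $\rho\ge\delta$ a.e., then neither of the two effects is optimal.

\smallskip
(iv) Suppose that, on an event of positive probability, $\delta>0$ and the set $\{t:\rho_t\le-\delta\}$ has positive Lebesgue measure in every neighbourhood of $T$. Then at least one of the two effects is optimal.
\end{propo}

\begin{proof}
Since $2Y\le1$, we have $\sigma^2Y+\kappa\ge(\sigma^2+2\kappa)Y=(2\rho+\mu)Y$. Hence $\wt\beta\le(\rho+\mu)^+/(2\rho+\mu)$, which is (i).

By (i), we have $\beta\le1$ a.e.\ in case (ii), and $\beta\le(1-\delta/(3\ol c))^+<1$ a.e.\ in case (iii). As $\beta$ is c\`adl\`ag, a.s.\ the same bounds hold for $\beta_t$ and $\beta_{t-}$ at all $t\in[0,T)$. This proves both claims.

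For (iv) we use the identity
\[
(\sigma^2Y+\kappa)(1-\wt\beta)=\kappa(1-2Y)+\rho Y .
\]
When $\rho_t\le-\delta$, the right-hand side is at most $\frac32\ol c\,(1-2Y_t)-\delta Y_t$. By \eqref{eq:bounds}, this bound tends to $-\delta/2$ as $t\uparrow T$. So a.s.\ on the given event, $\beta>1$ on a set of times of positive measure, and $\tau=\inf\{t:\beta_t>1\}<T$. At this time $\beta_{\tau-}\le1\le\beta_\tau$, so that $(1-\beta_{\tau-})(1-\beta_\tau)\le0$.
\end{proof}

\end{document}
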